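# Self-validation of the standard mathematical functions: a correctly rounded square root from a mostly wrong one

Claude

*Autonomous unpublished manuscript*

**Abstract.** An implementation of a standard function in binary fixed-point arithmetic with $w$ fractional bits is treated as an untrusted, stateless black box. Only addition, subtraction, comparison, shifts, public constants and random bits are trusted.

Suppose that the box gives a fixed share of the leading digits of the square root on a fixed positive share of the arguments in $[1,4)$, and is arbitrary elsewhere. We prove that the correctly rounded root of *any* such argument can then be computed, with high probability, by a number of calls and trusted operations independent of $w$. With any other box, the procedure with high probability either answers correctly or reports a fault.

A similar theorem holds for $\log_2$, $2^x$ and the pair $(\cos,\sin)$ on reduced ranges. There the box must be accurate to a fixed number of ulps on a positive share of the arguments, and the result is accurate to any prescribed fraction of an ulp. For these functions, and for all nonlinear analytic algebraic functions, the share of misrounded results of an arbitrary box can be estimated within $\varepsilon$ at a cost polynomial in $1/\varepsilon$ and independent of $w$. No reference implementation or trusted multiplier is used.

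## 1 Introduction

### 1.1 Motivation

Monniaux [20] warns that

> *the same program can behave differently on two IEEE-754 compatible platforms.*

Shilov, Anureev, Berdyshev, Kondratev and Promsky [21] meet this difficulty by verifying a square root routine from a short list of assumptions about the arithmetic. Two tasks remain outside their proof. The assumptions must be confirmed on each platform. Also, as they point out in their Section 2, the standards demand correct rounding but supply no procedure for validating conformance.

The usual procedure compares an implementation with a more precise one. This moves the trust to a more complicated program. Sampling also leaves rare failures undetected.

We ask whether an implementation can be validated *against itself*, and repaired, by a program that cannot even multiply. For stateless implementations in binary fixed-point arithmetic we prove the following. Each statement holds with high probability and at a cost independent of the word length.

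- A square root that has, say, a tenth of its digits right on one percent of the arguments yields the correctly rounded root of any given argument.
- A logarithm, exponential or cosine–sine pair that errs by at most $K$ units in the last place (ulps) on one percent of a reduced range yields any given value in that range within $\eta$ ulp. Here $K$ and $\eta>0$ are arbitrary fixed numbers.
- These hypotheses need not be trusted. When they fail, the procedure may report a fault, but it is still unlikely to give a wrong answer.
- The share of misrounded results can be estimated, for these functions and for all nonlinear analytic algebraic functions.

### 1.2 Literature survey

Cody and Waite [10] test elementary functions with identities. Kuliamin [19] studies specifications and conformance test suites for them.

Self-testing and self-correcting with proved guarantees were introduced by Blum, Luby and Rubinfeld [7]. They treat integer multiplication with additions and shifts, for programs that are exactly right on most inputs. We use their observation that $x\mapsto xy$ is additive on a cyclic group up to a known carry. Blum and Wasserman [8] discuss checking and correcting hardware multiplication and division.

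The closest earlier work concerns approximate computations. It begins with Gemmell, Lipton, Rubinfeld, Sudan and Wigderson [13] and continues in [4, 11, 17]. To our knowledge, these testers and correctors have three limitations:

1. the program must be accurate on most inputs;
2. the accuracy certified or delivered is a constant factor worse than the accuracy assumed, so a misrounded last bit is invisible;
3. the multiplications in the functional equation are trusted.

We remove all three for the square root, logarithm, exponential and cosine–sine pair.

For exact problems, programs that are right on a minority of inputs are studied in [5, 6, 14]. Section 3 borrows the device of pairwise independent sample points from the standard proof of the Goldreich–Levin theorem [14]. We combine it with an order statistic, which tolerates both rounding errors and a wrong majority. Lemma 1 is a stability statement of the kind proved in [11, 13]. The averaging in Section 6 is a sampled version of the invariant-mean proof of Hyers' stability theorem [22].

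Brent [9] and Alt [2, 3] reduce multiplication to the square root and other nonlinear functions by Taylor expansion. Such a reduction consults the function near a fixed point, where a faulty implementation may be entirely wrong. Section 4 gives a reduction that works from any set of positive density. The idea of letting the checked program do the checker's work is developed by Goldwasser et al. [15].

### 1.3 Paper structure

Section 2 defines the model and states the theorems. Section 3 presents and verifies a decoding algorithm $DEC$. Section 4 uses it to extract an exact multiplier from a faulty function. Section 5 treats the square root, Section 6 the transcendental functions, and Section 7 the conformance test. Section 8 collects the assumptions and lists open questions.

## 2 What is a validation procedure?

### 2.1 Boxes and wrappers

Let $\delta=2^{-w}$ be the ulp. We write $\lfloor z\rfloor_\delta$ for $z$ rounded down to $\delta\mathbb Z$, and $\{z\}$ for its fractional part. We consider two classes of functions $f$ on an interval $I$.

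- **Class A.** The interval is half-open with integer ends. The function is analytic on its closure, algebraic over $\mathbb Q(x)$, and not affine. The main example is $\sqrt x$ on $[1,4)$.
- **Class T.** The function is $\log_2x$ on $[1,2)$, or $2^x$ on $[0,1)$, or $(\cos2\pi x,\sin2\pi x)$ on $[0,1)$. For the pair, one call returns both components, and the error is the larger of their two errors.

A *box* is any function $F$ on $I\cap\delta\mathbb Z$ whose values are $O(w)$-bit multiples of $\delta$. It is *$(\alpha,\Delta)$-good* if $|F(x)-f(x)|\le\Delta$ for at least a share $\alpha$ of its arguments. For real $a\in I$, $F(a)$ means $F(\lfloor a\rfloor_\delta)$. Outside $I$ we put $F=0$.

A *wrapper* is a program that may call the box and perform the following trusted operations on $w$-bit words:

- addition and subtraction with carry;
- comparison and branching;
- shifts by constant distances;
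- loading a constant;
- drawing a random word.

Its *cost* is the worst-case number of calls and operations. The wrapper and its constants may depend on $f$, $w$ and the parameters below. The box may be chosen with full knowledge of the wrapper, except for its random bits.

A wrapper of bounded cost is a randomized constant-depth circuit of polynomial size. Without the box it therefore cannot multiply [1, 12].

### 2.2 Specification

A wrapper either returns an answer or reports a *fault*. We say that it computes a quantity *under hypothesis $H$ with risk $\beta$* if the following hold for every input.

- **SAFE:** for every box, the probability of returning an unacceptable answer is at most $\beta$.
- **LIVE:** for every box satisfying $H$, the probability of a fault is at most $\beta$.

Let $\alpha,\beta,\gamma,\eta,\varepsilon\in(0,1]$, and let $K,L$ be positive integers. The symbol $\mathrm{poly}$ denotes a bound polynomial in those of $1/\alpha,1/\gamma,1/\eta,1/\varepsilon,K,L$ that are relevant. The polynomial depends only on $f$, and **never on $w$**. It may change from line to line.

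**Theorem 1.** *Let $f(x)=\sqrt x$ on $[1,4)$. Under the hypothesis that the box is $(\alpha,2^{-\gamma w})$-good, a wrapper of cost $\mathrm{poly}\cdot\log(2/\beta)$ computes with risk $\beta$ the multiple of $\delta$ nearest to $\sqrt y$, for any $y\in I\cap\delta\mathbb Z$.*

**Theorem 2.** *Let $f$ be in class T. Under the hypothesis that the box is $(\alpha,K\delta)$-good, a wrapper of cost $\mathrm{poly}\cdot\log(2/\beta)$ computes with risk $\beta$ a multiword value within $\eta\delta$ of $f(x)$, for any $x\in I\cap\delta\mathbb Z$.*

Rounding this value gives the correctly rounded result unless $f(x)$ is within $\eta\delta$ of a midpoint of the grid.

**Theorem 3.** *Let $f$ be in class A or T. Let $\rho(F)$ be the share of arguments with $|F(x)-f(x)|>\delta/2$. There is a wrapper of cost $\mathrm{poly}(1/\varepsilon)\log(2/\beta)$ that, for every box $F$, returns $\rho(F)$ within $\varepsilon$ with probability at least $1-\beta$.*

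All three rest on the next theorem.

**Theorem 4.** *Let $f$ be in class A or T. Under the hypothesis that the box is $(\alpha,2^{-\gamma w})$-good, a wrapper of cost $\mathrm{poly}\cdot\log(2/\beta)$ computes with risk $\beta$ the exact product of any two integers of at most $Lw$ bits.*

### 2.3 Conventions for the proofs

**Risk.** It suffices to achieve risk $1/4$. Run the wrapper $O(\log(2/\beta))$ times. Report a fault if at least a third of the runs do, and otherwise return a median answer, componentwise for a pair. Acceptable answers form an interval in each component, so Hoeffding's inequality gives risk $\beta$.

**Word length.** If $w\le\mathrm{poly}$, Theorems 1, 2 and 4 hold without the box: use shift-and-add arithmetic, bisection and power series. In their proofs we therefore assume that $w$ exceeds a sufficiently large $\mathrm{poly}$.

**Small multiples.** Multiplication by an integer of absolute value at most $\mathrm{poly}$ is done by repeated addition. Every call of a subroutine uses fresh random bits.

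**Random reals.** We describe the algorithms with ideal uniform random reals and real constants. These serve only to form numbers $z$ of which just $\lfloor z\rfloor_\delta$ is consulted. Each $z$ is a polynomial in them of degree at most $\mathrm{poly}$, with coefficients and value bounded by $2^{\mathrm{poly}}$. It contains a fresh random real, either as a factor or as a summand with coefficient at least $\delta$ in absolute value. In every case its density is at most $2^{\mathrm{poly}}/\delta$.

An actual wrapper keeps $3w$ digits of each real. This moves $z$ by at most $2^{\mathrm{poly}}\delta^3$. There are at most $2^{\mathrm{poly}}/\delta$ grid points in its range, so $\lfloor z\rfloor_\delta$ changes with probability at most $2^{\mathrm{poly}}\delta$. For large $w$, the actual and ideal runs thus agree with probability at least $0.99$. We make this replacement before the final reduction of the risk.

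## 3 The decoding algorithm $DEC$ (when a minority is enough)

### 3.1 Algorithm and specification

In suitable coordinates, the logarithm, the exponential and multiplication by a fixed number all become the identity function. Arguments and values, however, are *represented differently*. We can calculate with either kind, but only an unreliable procedure converts an argument into a value.

Let $\Phi$ be a randomized procedure from $[0,1)$ to $\mathbb R$. Extend it by $\Phi(\theta)=\Phi(\{\theta\})+\lfloor\theta\rfloor$. The hypothesis is

$$
\Pr\big(|\Phi(\theta)-\theta|\le\Delta\big)\ge p\qquad\text{for uniform }\theta\in[0,1). \tag{1}
$$

Fix a sign $\varsigma=\pm1$ and numbers

$$
\varepsilon_0=10^{-4},\qquad m=\Big\lceil\frac{192}{\varepsilon_0p^3}\Big\rceil,\qquad T=\Big\lceil\frac{40}{p^2}\Big\rceil,\qquad \Delta'\ge3(m+1)\Delta .
$$

On an input $\theta\in[-2,2]$, algorithm $DEC$ repeats the following trial at most $T$ times. It reports a fault if no trial returns.

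1. Draw $s\in[0,1)$ and $j\in\{1,\dots,m\}$ uniformly, and put $v:=\Phi(s)$.
2. Let $G(x)$ be the procedure returning the $j$-th smallest of the numbers
$$\Phi(x+\varsigma is)-\varsigma iv,\qquad i=1,\dots,m.$$
3. From $O(\log 2T)$ independent uniform pairs $x,y\in[0,1)$, estimate
$$\pi_G=\Pr\big(|G(x)+G(y)-G(x+y)|>\Delta'\big).$$
4. If the estimate is at most $\varepsilon_0/2$, draw $r\in[0,1)$ and return $G(\theta+\varsigma r)-\varsigma G(r)$.

By Hoeffding's inequality, the sample size can be chosen so that, with probability at least $0.99$, all the estimates are within $\varepsilon_0/4$ of the truth.

**Proposition 1.** *Under hypothesis (1), $DEC$ computes a value within $12\Delta'$ of $\theta$ with risk $1/10$. The number of steps is polynomial in $1/p$. The joint law of its error and its fault report depends only on $\{\theta\}$.*

The last two claims follow from the construction. We also record which operations $DEC$ needs.

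- On arguments: uniform sampling, addition, and integer and fractional parts.
- On values: addition, comparison, and addition of $\Delta'$ or of a small integer.
- Negation of values if $\varsigma=1$, or of arguments if $\varsigma=-1$.

### 3.2 Safety

**Lemma 1.** *Let $X,Y,Z$ be identically distributed and pairwise independent real random variables. If $\Pr(|X+Y-Z|>\Delta')\le\varepsilon_0$, then $\Pr(|X|>6\Delta')\le2\varepsilon_0$.*

*Proof.* Choose $t\ge0$ with $\Pr(|X|>t)\le\frac14\le\Pr(|X|\ge t)$. Put $M=2t+\Delta'$ and $q=\Pr(|X|>M)$.

If $|X|>M$ and $|X+Y-Z|\le\Delta'$, then $|Y|>t$ or $|Z|>t$. Pairwise independence gives $q\le\varepsilon_0+q/4+q/4$. Thus $q\le2\varepsilon_0$.

Clip the three variables to $[-M,M]$, obtaining $X',Y',Z'$. By pairwise independence again,

$$
\mathbb E(X'+Y'-Z')^2=3\operatorname{Var}X'+(\mathbb EX')^2\ge\mathbb EX'^2\ge t^2/4 .
$$

Outside an event of probability $7\varepsilon_0$ we have $|X'+Y'-Z'|\le\Delta'$. Hence

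$$
t^2/4\le\Delta'^2+63\varepsilon_0M^2\le\Delta'^2+63\varepsilon_0(8t^2+2\Delta'^2).
$$

This gives $t\le2.5\Delta'$, so $M\le6\Delta'$. ∎

Let $\Phi$ be arbitrary. If the estimates are accurate, an accepted $G$ has $\pi_G\le\varepsilon_0$. The law of $G(x)-x$ is periodic in $x$. The points $x,y,x+y$ are uniform and pairwise independent modulo 1. So Lemma 1 applies to the errors of $G$ at these points.

Both arguments in step 4 are uniform modulo 1. The probability of returning a value farther than $12\Delta'$ from $\theta$ is therefore at most $0.01+4\varepsilon_0<1/10$.

### 3.3 Liveness

Assume (1), and write $e(x)=\Phi(x)-x$. For uniform $x$ put

$$p_-=\Pr(e(x)<-\Delta),\qquad p_+=\Pr(e(x)\le\Delta).$$

Then $p_+-p_-\ge p$. Let $N_-$ and $N_+$ count the indices $i$ for which $e(x+\varsigma is)<-\Delta$ and $e(x+\varsigma is)\le\Delta$, respectively. Let $\mathcal B$ be the event that $|N_\pm-mp_\pm|\ge pm/4$ for at least one sign.

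1. For independent uniform $x,s$, the points $x+\varsigma is$ are uniform and pairwise independent modulo 1. Chebyshev's inequality gives $\Pr(\mathcal B)\le8/(p^2m)$.
2. By Markov's inequality, the set of $s$ with $\Pr(\mathcal B\mid s)>\varepsilon_0/12$ has measure at most $p/2$.
3. Hence, with probability at least $p/2$, a trial has both $|v-s|\le\Delta$ and $\Pr(\mathcal B\mid s)\le\varepsilon_0/12$.
4. Independently, with probability at least $p/4$, it has $m(p_-+p/4)\le j\le m(p_+-p/4)$.

Consider a trial with properties 3 and 4. Outside $\mathcal B$ we have $N_-<j<N_+$, so the $j$-th smallest of the errors $e(x+\varsigma is)$ lies in $[-\Delta,\Delta]$. The numbers sorted by $G$ are

$$x+e(x+\varsigma is)-\varsigma i(v-s).$$

Moving each number by at most $m\Delta$ moves an order statistic by at most $m\Delta$. So $|G(x)-x|\le(m+1)\Delta$ outside $\mathcal B$, and $\pi_G\le\varepsilon_0/4$. An accurate estimate accepts this trial.

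The probability of a fault is at most $(1-p^2/8)^T+0.01<1/10$. Proposition 1 is proved. ∎

## 4 Towards a multiplier

A second difference of $f$ near $a$ gives $f''(a)xy$. The base point $a$ must be random, and we cannot divide by $f''(a)$. We shall cancel this factor by an identity. This gives a product that is right with a small probability, and $DEC$ then makes it reliable.

### 4.1 From random arguments to all arguments

**Lemma 2.** *Let $g_0,g_1,g_2:[0,1)\to[0,1]$ have integrals at least $p$, and let $m\ge8/p^3$. For every real $t$, and independent uniform $u,v\in[0,1)$ and $i\in\{1,\dots,m\}$,*

$$\mathbb E\big[g_1(u)\,g_2(v)\,g_0(\{t+u+iv\})\big]\ge p^3/4 .$$

*Proof.* Let $\mu=\int g_0$ and $S=\frac1m\sum_ig_0(\{t+u+iv\})$. The summands are pairwise independent, so $\operatorname{Var}S\le\mu/m$. Hence $\Pr(S<\mu/2)\le4/(m\mu)\le p^2/2$. The expectation is at least $(p^2-p^2/2)\,p/2$. ∎

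**Lemma 3.** *Fix $j\ge1$. Suppose that a randomized procedure $P$ returns $\lambda u_1\cdots u_j$ within $\Delta$ with probability at least $p$, for uniform $u_1,\dots,u_j\in[0,1)$. The number $\lambda$ is unknown. Then for any $t_1,\dots,t_j\in[-1,1]$ one can obtain $\lambda t_1\cdots t_j$ within $C\Delta$, with probability at least $1/C$, in $C$ calls and additive operations. Here $C$ is polynomial in $1/p$.*

*Proof.* First let $j=1$, and put $m=\lceil8/p^3\rceil$. A *step at $t$* draws $u,v,i$ as in Lemma 2 and returns

$$n=\lfloor t+u+iv\rfloor,\qquad R=P(\{t+u+iv\})-P(u)-iP(v).$$

Apply Lemma 2 with each $g$ equal to the success probability of $P$. With probability at least $p^3/4$,

$$|R-\lambda(t-n)|\le(m+2)\Delta .$$

Also $|n|\le m+1$ when $|t|\le1$. To remove the unknown term $\lambda n$, make three steps.

1. A step at $1/2$ gives $n_1,R_1$. Put $q=2n_1-1\ne0$. Then $R_1$ approximates $-\lambda q/2$.
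2. A step at $1/q$ gives $n_2,R_2$. Then $qR_2-2n_2R_1$ approximates $\lambda$. The $O(m)$ possible numbers $1/q$ are stored constants.
3. A step at $t_1$ gives $n_3,R_3$. Return $R_3+n_3(qR_2-2n_2R_1)$.

With probability at least $p^9/64$, the error is $O(m^3\Delta)$.

Now let $j>1$. For a set of $u_j$ of measure at least $p/2$, the conditional success probability of $P$ is at least $p/2$. Apply the induction hypothesis to the first $j-1$ variables. This gives a procedure for the linear function $u_j\mapsto(\lambda t_1\cdots t_{j-1})u_j$ that succeeds on a uniform $u_j$ with inverse polynomial probability. Apply the case $j=1$ to it. ∎

### 4.2 An identity among the derivatives

**Lemma 4.** *Let $f$ be in class A, or $f=\log_2$. There are $d\ge2$, a constant $c\ne0$ and a polynomial $Q$ with integer coefficients such that*

$$Q\big(x,f'(x),\dots,f^{(d)}(x)\big)=c\quad\text{on }I, \tag{2}$$

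*and every monomial of $Q$ contains a derivative of order at least 2.*

*Proof.* For the logarithm take $x^2f''=-1/\ln2$.

In class A, $f'$ is algebraic and not constant. Let $\sum_{k=0}^nx^kp_k(f')=0$ be an irreducible equation for it over $\mathbb Q$. The polynomials $p_k$ have no common factor. Otherwise irreducibility would make the equation independent of $x$, and $f'$ would be constant.

In the ring of functions $\mathbb Q[x,f',f'',\dots]$, let $J$ be the ideal generated by $f'',f''',\dots$. It is closed under differentiation and contains the derivative of each $p_k(f')$. Differentiating the equation $n$ times gives $p_n(f')\in J$. Thus $\sum_{k<n}x^kp_k(f')\in J$. Repeating the argument puts every $p_k(f')$ in $J$.

Bézout's identity now gives $1\in J$. Clear the denominators. ∎

For the square root, (2) can be taken as $x^2f'f''=-1/8$. For $2^x$ and the cosine–sine pair, put $d=2$.

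### 4.3 Multiplication by a derivative

In this subsection and the next, the box is $(\alpha,2^{-\gamma w})$-good. Put

$$k=\Big\lfloor\frac{\gamma w}{2d+2}\Big\rfloor,\qquad\tau=2^{-k},\qquad\sigma=\tau^2 .$$

Then $\sigma^{d+1}\ge2^{-\gamma w}\ge\delta$. We write $x\approx y$ for $|x-y|\le2^{\mathrm{poly}}\tau$.

Call $a\in I$ *accurate* if the box errs by at most $2^{-\gamma w}$ at $\lfloor a\rfloor_\delta$. At such a point $F(a)=f(a)+O(\sigma^{d+1})$. Divide $I$ into cells of length $\sigma$. Call $a$ *rich* if accurate points fill at least a share $\alpha/2$ of its cell. Rich points fill at least a share $\alpha/2$ of $I$.

**Lemma 5.** *Let $1\le j\le d$ and fix a bound $B\le2^{\mathrm{poly}}$. There is a procedure $D_j(a;t_1,\dots,t_j)$ of cost $\mathrm{poly}$ that uses only the cell of $a$ and has the following property. If $a$ is rich and all $|t_i|\le B$, then with probability at least $1/\mathrm{poly}$ it returns $f^{(j)}(a)t_1\cdots t_j$ within $2^{\mathrm{poly}}\sigma$. For the pair this holds for each component.*

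*Proof.* Let the cell be $a_0+\sigma[0,1)$, and let $A\subseteq[0,1)$ correspond to its accurate points. For any measurable $E\subseteq[0,1)$,

$$\int_0^1|E\cap(E-u)|\,du=|E|^2/2 .$$

Apply this $j$ times, starting from $A$, together with Jensen's inequality. For uniform $\theta,u_1,\dots,u_j$, all $2^j$ points $\theta+\sum_{i\in S}u_i$ then lie in $A$ with probability at least $1/\mathrm{poly}$. On that event the mean value theorem gives

$$
\sigma^{-j}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}F\Big(a_0+\sigma\theta+\sigma\sum_{i\in S}u_i\Big)=f^{(j)}(a)\,u_1\cdots u_j+O(\sigma).
$$

The left side needs only calls, additions and shifts. Shift the $t_i$ into $[-1,1]$, apply Lemma 3, and shift the result back. ∎

### 4.4 A product that is sometimes right

**Lemma 6.** *There is a procedure $RAW$ of cost $\mathrm{poly}$ such that, for all $x,y\in[0,1]\cap\delta\mathbb Z$, we have $RAW(x,y)\approx xy$ with probability at least $1/\mathrm{poly}$.*

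*Proof.* It suffices to set up, with probability at least $1/\mathrm{poly}$, a procedure $M$ with the following property. For any operands bounded by a prescribed $2^{\mathrm{poly}}$, it returns $M(x,y)\approx cxy$ with probability at least $1/\mathrm{poly}$. Here $c$ is a known member of a list of $\mathrm{poly}$ constants, and $|c|^{\pm1}\le2^{\mathrm{poly}}$. We can then take

$$RAW(x,y)=M\big(M(x,y),c^{-2}\big).$$

A run returns 0 if it meets a fault, or a number larger than could occur in a successful run. This keeps the cost bounded for every box.

**Cosine and sine.** Draw $a$ uniformly. It is rich with probability at least $\alpha/2$. For each component evaluate $D_2(a;D_2(a;x,y),1)$, and add the results. The squares of the two second derivatives sum to $c=16\pi^4$.

**Class A and the logarithm.** To use (2), we need a rich point $b$ by which we can also multiply. We build $b$ from derivatives.

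Draw uniformly $a_1,a_2\in I$, an index $i\in\{1,\dots,m\}$ with $m=\mathrm{poly}$, an integer $h\in I$, and $\zeta\in[-\tau,\tau]$. Put

$$z=D_1(a_1;1)+iD_1(a_2;1)+\zeta,\qquad b=h+\{z\}.$$

We claim that, with probability at least $1/\mathrm{poly}$, both calls succeed and $a_1,a_2,b$ are all rich.

1. The analytic function $f''$ has finitely many zeros, each of finite order. So for some $t_0\ge1/\mathrm{poly}$, a uniform $a$ is rich and satisfies $|f''(a)|\ge t_0$ with probability at least $\alpha/4$.
2. The map $a\mapsto\{f'(a)\}$ takes each value a bounded number of times. Restricted to the event in 1, its law has a density $g$ bounded by some $B_0$ with $1\le B_0\le\mathrm{poly}$. Put $g_1=g_2=g/B_0$.
3. For some $h$, rich points have measure at least $\alpha/2$ in $[h,h+1)$. This $h$ is drawn with constant probability. Let $g_0$ be the indicator of these points, translated to $[0,1)$.
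4. If both calls succeed, their combined error is at most $2^{\mathrm{poly}}\sigma\le\tau/2$. Whatever this error is, $t=z-f'(a_1)-if'(a_2)$ has conditional density $1/(2\tau)$ throughout $[-\tau/2,\tau/2]$.

Apply Lemma 2 for each $t$ in that interval, integrate over $t$, and multiply by the success probabilities from Lemma 5. The claim follows.

On this event $b\approx f'(a_1)+if'(a_2)+h-\lfloor z\rfloor$. So for any operand $t$, with probability at least $1/\mathrm{poly}$,

$$D_1(a_1;t)+iD_1(a_2;t)+(h-\lfloor z\rfloor)t\approx bt. \tag{3}$$

Now multiply $xy$ by each monomial of (2) at $b$. Begin with a factor $f^{(j)}(b)$ with $j\ge2$, using $D_j(b;x,y,1,\dots,1)$. Multiply by the remaining derivatives using Lemma 5, and by the factors $b$ using (3). Add the results with their integer coefficients.

The number of subroutine calls depends only on $f$. Each has its stated success probability conditionally on the past. Hence the sum is $\approx cxy$ with probability at least $1/\mathrm{poly}$.

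**The exponential.** Draw $a_1,a_2,i$ as in Lemma 2 and put $b=\{-a_1-ia_2\}$. By that lemma, all three points are rich with probability at least $1/\mathrm{poly}$. The integer $n=b+a_1+ia_2$ is known, and

$$f''(b)\,f'(a_1)\,f'(a_2)^i=2^n(\ln2)^{i+3}=:c .$$

Since $i$ may be as large as $m$, multiplication by $f'(a_2)$ must first be made reliable. Compute $\lambda=D_1(a_2;1)$ once. With probability at least $1/\mathrm{poly}$ this call succeeds, and then $\lambda\approx f'(a_2)$ and $\lambda\in[1/2,2]$.

Represent a value $v$ by the number $v\lambda$. The procedure $D_1(a_2;\cdot)$ then satisfies (1) with $p\ge1/\mathrm{poly}$ and $\Delta=2^{\mathrm{poly}}\sigma$. So $DEC$, with shifts to scale its operand, multiplies by $\lambda$ up to $\approx$. Reduce its risk to $1/(4m)$ and apply it $i$ times to $D_1(a_1;D_2(b;x,y))$.

All $i$ applications succeed with probability at least $1/2$. Errors grow by a factor of at most $2^{\mathrm{poly}}$. This gives $M$. ∎

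### 4.5 Proof of Theorem 4

Put $\ell=\lfloor k/3\rfloor$. Let $x,y\in[0,1)$ be multiples of $2^{-\ell}$. The case $y=0$ is trivial, so let $y>0$.

Represent a value $v$ by the number $vy$. Adding and comparing values, and adding a small integer to a value, need only trusted operations. Let $\Phi(\theta)$ be the value represented by $RAW(\lfloor\theta\rfloor_\delta,y)$.

For a good box, Lemma 6 gives (1) with $p\ge1/\mathrm{poly}$ and with $y\Delta$ a fixed number of size $2^{\mathrm{poly}}\tau$. Take $\Delta'=3(m+1)\Delta$ and run $DEC$ on $x$. An acceptable answer is represented by a number within

$$12y\Delta'\le2^{\mathrm{poly}}\tau<2^{-2\ell-1}$$

of $xy$. Rounding it to a multiple of $2^{-2\ell}$ gives $xy$ exactly. Safety in Proposition 1 assumes nothing about $\Phi$, so this multiplier is safe for every box.

Finally, split $Lw$-bit integers into $O(L/\gamma)$ pieces of $\ell$ bits. Multiply the pieces with risk $1/\mathrm{poly}$ each, and add the shifted products. ∎

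From now on we use exact products freely. Each is computed by Theorem 4 with risk $1/\mathrm{poly}$, and its fault is reported as a fault of the whole algorithm. By a union bound this adds at most $0.01$ to the risk.

## 5 Square root algorithm: proof of Theorem 1

Let $y\in[1,4)\cap\delta\mathbb Z$. The algorithm finds a checked approximation to $1/\sqrt y$, refines it, and rounds.

1. Draw $r,s\in[1,4)$ and $i\in\{1,\dots,m\}$ uniformly, with $m=\mathrm{poly}$. Find the integer $n$ for which $a=yrs^i/4^n$ lies in $[1,4)$.
2. Put $u:=2^{1-n}D_1(a;1)\,F(r)\,F(s)^i$.
3. Test whether $u>0$ and $|1-yu^2|\le2^{-\ell}$. If not, return to step 1. Report a fault after $\mathrm{poly}$ attempts.
4. Repeat $u:=u(3-yu^2)/2$ exactly $\lceil\log_2((w+3)/\ell)\rceil$ times, without rounding.
5. Put $X:=\lfloor yu\rfloor_\delta$. Return $X+\delta$ if $(X+\delta/2)^2<y$, and $X$ otherwise.

Step 4 makes $O(\log(2/\gamma))$ iterations, and each roughly triples the length of $u$. All numbers therefore fit in $\mathrm{poly}$ words, and the cost is $\mathrm{poly}$.

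**Safety.** Suppose that the products are right and $u$ passes step 3. An iteration keeps $u$ positive and changes $e=1-yu^2$ into $(3e^2+e^3)/4$, whose absolute value is at most $e^2$. After step 4 we have $|e|\le\delta/8$, so

$$|yu-\sqrt y|=\sqrt y\,\big|\sqrt{1-e}-1\big|\le\delta/4 .$$

The nearest grid point to $\sqrt y$ is thus $X$ or $X+\delta$, and step 5 selects it. No tie occurs, because $(X+\delta/2)^2$ is an odd multiple of $\delta^2/4$ and $y$ is not.

**Liveness.** Use the coordinate $\log_4$, in which step 1 is addition modulo 1. The accurate and rich sets have measure $\Omega(\alpha)$ in this coordinate. The densities of $\log_4r$ and $\log_4s$ are bounded below by a positive constant.

Apply Lemma 2 with $t=\log_4y$, and then Lemma 5. With probability at least $1/\mathrm{poly}$, the points $r,s$ are accurate, $a$ is rich, and $D_1$ succeeds. In that case

$$u\approx2^{-n}a^{-1/2}r^{1/2}s^{i/2}=y^{-1/2},$$

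and step 3 accepts. So $\mathrm{poly}$ attempts suffice with probability $0.99$. ∎

A positive normal binary floating-point number of precision $w+1$ is reduced to $[1,4)$ by making its exponent even, as in [21, Section 7]. Halving that exponent and applying Theorem 1 gives its correctly rounded root.

## 6 Logarithm, exponential, cosine and sine (more calls give more digits)

We prove Theorem 2. For large $w$ we have $K\delta\le2^{-w/2}$, so Theorem 4 applies with $\gamma=1/2$.

### 6.1 A coarse value at every argument

We apply $DEC$ with $p=\alpha/2$ and $\Delta=5K\delta$. In each case we give the representations and check (1).

**Logarithm.** An argument $\theta$ is represented by $2^\theta$, so arguments are added by multiplication. Values are ordinary numbers, $\Phi(\theta)=F(2^\theta)$, and $\varsigma=1$.

To sample a uniform argument, draw $r\in[1,2)$ and $U\in[0,1)$, and keep $r$ if $rU<1$. Cutting this off after $\mathrm{poly}$ attempts adds a negligible risk. Since $d\theta=dx/(x\ln2)\ge dx/2$, a good box satisfies (1).

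**Exponential.** Arguments are ordinary numbers, and $\varsigma=-1$. A value $v$ is represented by $2^v$. Values are added by multiplication, and integers are added to them by shifts. Replace any answer of the box outside $[1/2,4]$ by 1. Then $\Phi=\log_2F$ satisfies (1) for a good box.

**Cosine and sine.** Arguments are ordinary numbers, and $\varsigma=-1$. Regard an answer as a complex number $z$, and replace it by 1 if $\big||z|^2-1\big|>4K\delta$. A pair $(n,z)$ with $n\in\mathbb Z$ and $z\ne0$ represents the value

$$n+\frac{\arg z}{2\pi},\qquad \arg z\in[0,2\pi).$$

Two angles are compared by the signs of the coordinates and of $\operatorname{Im}(\bar zz')$. The sum of $(n,z)$ and $(n',z')$ is $(n+n'+\chi,zz')$, where $\chi=1$ if $\arg zz'<\arg z$ and $\chi=0$ otherwise.

Let $\Phi(\theta)$ be represented by $(0,F(\theta))$. It is within $\Delta$ of $\theta$ whenever the box errs by at most $K\delta$ and $\theta\in(\Delta,1-\Delta)$. This gives (1).

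In the three cases, represent $\Delta'$ by $h$, by $1+h$ and by $(0,1+h\sqrt{-1})$, respectively. Choose the multiple $h$ of $\delta$ so that $3(m+1)\Delta\le\Delta'\le\mathrm{poly}\cdot\delta$. Each product formed has at most $\mathrm{poly}$ factors, so it can be kept exactly.

Let $W(\theta)$ denote $DEC$ in these representations, with its risk reduced to a sufficiently small $1/\mathrm{poly}$. Reducing the risk does not change $\Delta'$.

### 6.2 Removing the bias

Define $e(\theta)=W(\theta)-\theta$ if $W$ returns a value within $12\Delta'$ of $\theta$, and $e(\theta)=0$ otherwise. The law of $e(\theta)$ depends only on $\{\theta\}$. Hence, for uniform $r\in[0,1)$ and *every* box, the variable $\xi=e(\theta+r)-e(r)$ satisfies

$$\mathbb E\,\xi=0,\qquad|\xi|\le24\Delta'\le\mathrm{poly}\cdot\delta. \tag{4}$$

Let $\theta$ be the argument corresponding to the input $x$. We form one *sample* as follows. The stated estimates hold when the calls of $W$ succeed.

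- **Logarithm.** Take $W(\theta+r)-W(r)$, which equals $f(x)+\xi$.
- **Exponential.** Let $z_1,z_2,z_3$ represent $W(\theta+r)$, $W(r)$ and $W(-r)$. Take
$$z_1z_3(2-z_2z_3)=\frac{z_1}{z_2}\big(1-(1-z_2z_3)^2\big).$$
This is within $\mathrm{poly}\cdot\delta^2$ of $f(x)(1+\xi\ln2)$.
- **Cosine and sine.** Let $z_1,z_2$ be the complex parts of $W(\theta+r)$ and $W(r)$, and put $z=z_1\bar z_2$. Its modulus is within $\mathrm{poly}\cdot\delta$ of 1, since this holds for each of its $\mathrm{poly}$ factors. Take $z(3-|z|^2)/2$. This is within $\mathrm{poly}\cdot\delta^2$ of $f(x)(1+2\pi\xi\sqrt{-1})$.

Thus a sample is within $\mathrm{poly}\cdot\delta^2$ of $f(x)+\kappa\xi$, where $\kappa$ is not random and $|\kappa|\le7$.

Return the mean of $n$ independent samples, where $n$ is a power of two. Report a fault if any call does. By (4) and Chebyshev's inequality, some $n\le\mathrm{poly}$ makes the mean of the $\xi$'s at most $\eta\delta/20$ in absolute value, with probability $0.99$. Having chosen $n$, give $W$ risk $1/(300n)$.

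For every box, except with probability less than $1/4$, the algorithm reports a fault or errs by at most

$$7\eta\delta/20+\mathrm{poly}\cdot\delta^2\le\eta\delta .$$

For a good box, a fault has probability less than $1/4$. Theorem 2 is proved. ∎

## 7 The conformance test: proof of Theorem 3

Draw $n=O(\varepsilon^{-2})$ uniform arguments. Classify each as correctly or incorrectly rounded, as described below, and return the observed share of incorrect ones. Run all subroutines with $\alpha=\varepsilon$, $\gamma=K=1$ and total risk at most $0.01$. If one reports a fault, return 1.

If $\rho(F)>1-\varepsilon$, the answer 1 is acceptable. Otherwise the box is $(\varepsilon,\delta/2)$-good, and a fault is unlikely. It remains to analyse the classification.

**Class A.** The graph of $f$ is semialgebraic over $\mathbb Q$. By Tarski's quantifier elimination, each of $f(x)\ge z$ and $f(x)\le z$ is a fixed Boolean combination of sign conditions on integer polynomials in $x,z$. Theorem 4 evaluates them exactly at $z=F(x)\pm\delta/2$. So the classification is exact.

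**Class T.** Use Theorem 2 with $\eta=\varepsilon/20$ to obtain $z$. Classify $x$ as incorrect if $|F(x)-z|>\delta/2$. This can be wrong only if some component of $f(x)/\delta$ is within $\eta$ of a half-integer. Call such an $x$ *doubtful*.

We bound the share of doubtful arguments with two classical estimates.

- *Van der Corput* [16, Theorem 2.2]. If $0<\lambda\le|\varphi''|\le\kappa\lambda$ on an interval of length $M\ge1$, then the sum of $\exp(2\pi\sqrt{-1}\,\varphi(j))$ over its integers is $O(\kappa M\lambda^{1/2}+\lambda^{-1/2})$.
- *Erdős–Turán* [18, Chapter 2, Theorem 2.5]. For $M$ points modulo 1 with exponential sums $S_h$, and any integer $H\ge1$, the share of points in an arc differs from its length by $O\big(1/H+\sum_{h\le H}|S_h|/(hM)\big)$.

For the cosine and sine, first discard the arguments within $\varepsilon/100$ of an inflection point. Their share is at most $0.08\varepsilon+O(\delta)$. On each remaining interval, and on all of $I$ for the other two functions, $|f''|\ge1/\mathrm{poly}$.

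Apply the first estimate to $\varphi(j)=hf(j\delta)/\delta$, and the second with $H=\lfloor\delta^{-1/3}\rfloor$. The doubtful share is at most

$$0.08\varepsilon+4\eta+\mathrm{poly}\cdot\delta^{1/3}.$$

This is at most $\varepsilon/2$ unless $2^w\le\mathrm{poly}$. In that case the wrapper stores a table of all acceptable answers and classifies exactly.

Choose $n$ so that, with probability $0.9$, the sampled shares of misrounded and of doubtful arguments are both within $\varepsilon/4$ of their true values. The returned number is then within $\varepsilon$ of $\rho(F)$ with probability at least $3/4$. Take the median of $O(\log(2/\beta))$ runs. ∎

**The basic operations.** The same method checks the rounding bounds for multiplication $\otimes$ and division $\oslash$ assumed in [21]. With ties allowed, these are

$$|x\otimes y-xy|\le\delta/2,\qquad|(x\oslash y)\,y-x|\le|y|\,\delta/2 .$$

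For any given operands, exact products decide them. The operation $\otimes$ can itself serve as the box. If it is accurate to $2^{-\gamma w}$ on a share $\alpha$ of the pairs in $[0,1)^2$, then Lemma 3 with $j=2$ supplies $RAW$ directly, and Section 4.5 applies unchanged.

## 8 Conclusion

We first decoded an approximately additive function from a minority of accurate values. We then extracted exact multiplication from a faulty nonlinear function. These two tools gave a correctly rounded square root, values of the elementary functions more accurate than those of the box, and a conformance test that detects errors in the last bit.

The proofs use the following assumptions about the platform.

- **Format.** Numbers lie on a binary fixed-point grid, and arguments lie in the stated intervals.
- **Trusted operations.** Addition, subtraction, comparison, branching, shifts and stored constants are correct.
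- **Randomness.** Independent uniform bits are available and are hidden from the box.
- **Box.** The implementation has no state, so its answer depends only on its argument.

The guarantees are probabilistic and hold for each input separately. The polynomials in the cost bounds have large degree, and we do not propose the algorithms for present word lengths. The proofs have not been machine-checked.

Three questions remain. The first is the best dependence of the cost on $1/\alpha$. The second is whether every function in class A can be repaired at a cost independent of $w$. We have shown that all can be tested, but have repaired only the square root. The third concerns class T: Theorem 2 leaves the rounding undecided within $\eta$ ulp of a midpoint, and we do not know whether a cost independent of $w$ can settle those arguments too.
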